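\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{On the Approximability of Hypergraph Matching and\\ Edge Coloring with Nested Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a hypergraph whose vertices are split into $t\geq 2$ sides, and whose edges consist of one group of vertices from each side, where any two groups on a side are disjoint or nested. We prove that, assuming the Unique Games Conjecture, it is NP-hard to approximate the maximum weight of a matching in $H$ within $t-\epsilon$. Under this conjecture the known $2$-approximation for tree-constrained bipartite matching is therefore optimal. Without the conjecture we prove NP-hardness within $(t+1)/2-\epsilon$, and within $t-\epsilon$ if the groups on each side may be arbitrary subtrees of a tree. The latter shows that the local ratio $t$-approximation for weighted independent set in $t$-simplicial graphs is optimal unless $\mathrm{P}=\mathrm{NP}$. The problem comes from University timetabling and open shop scheduling with multiprocessors, where $t=2$, each edge has a single job, and the machine groups are disjoint. For that model, with an unbounded number of groups, we show that the edge chromatic number $\chi'$ can reach $2\chi'_f-2$, where $\chi'_f$ is its fractional relaxation, and that $\chi'$ is NP-hard to approximate within $2-\epsilon$, which is tight. In contrast, for single jobs and nested machine groups, $\chi'_f$ is at most $13/7$ times the largest number of pairwise intersecting edges.
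\end{abstract}

\section{The problem}
Let $H=(\mathcal{V}_1\cup\dots\cup\mathcal{V}_t,E)$ be a hypergraph with $t\geq 2$ disjoint \emph{sides} $\mathcal{V}_i$. Each edge $e$ meets each side in a non-empty set $e_i=e\cap\mathcal{V}_i$. Parallel edges are allowed, and they are listed separately in the input. We call $H$ \emph{nested} if for all $e,f\in E$ and all $i$ the sets $e_i$ and $f_i$ are disjoint or one contains the other. We call $H$ a \emph{subtree hypergraph} if each $\mathcal{V}_i$ is the vertex set of a tree in which every $e_i$ is connected. The sides of a nested hypergraph can be ordered so that every $e_i$ is an interval. Thus a nested hypergraph is a family of separated $t$-intervals, see \cite{AKZ}, and in particular it is a subtree hypergraph.

For $t=2$ we call the two sides the jobs $\mathcal{J}$ and the machines $\mathcal{M}$. We say that $H$ has \emph{single jobs} if each edge contains exactly one job. A \emph{group hypergraph} has single jobs, its machines are partitioned into groups $\mathcal{G}_1,\dots,\mathcal{G}_p$, and the machine set of each edge is either one machine or one group. Group hypergraphs are nested.

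Let $\Delta(H)$ be the maximum degree of $H$, and let $\omega(H)$ be the largest size of a \emph{clique}, that is, of a set of pairwise intersecting edges. Let $\chi'(H)$ and $\chi'_f(H)$ be the edge chromatic number and the fractional edge chromatic number. Then $\Delta\leq\omega\leq\chi'_f\leq\chi'$. For non-negative edge weights $w$, let $\nu_w(H)$ be the maximum weight of a matching. By linear programming duality
\begin{equation}\label{dual}
\chi'_f(H)=\max_{w\neq 0}\frac{w(E)}{\nu_w(H)} .
\end{equation}

Group hypergraphs were studied in \cite{ADW} and \cite{DWAD}. It was shown in \cite{DWAD} that finding $\chi'$ is NP-hard for $p=3$, and a $7/6$-approximation under an additional assumption on the multiplicities was given in \cite{ADW}. For $p=2$ the number $\chi'_f$ can be found in polynomial time \cite{DWKK}, and it was conjectured in \cite{KDWK} that $\chi'=\lceil\chi'_f\rceil$. That conjecture is the subject of \cite{K}, the starting point of this paper. We do not use it. We ask what happens when there are many groups, and when groups contain other groups.

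For nested hypergraphs with $t=2$, finding $\nu_w$ is the \emph{tree-constrained bipartite matching} problem. It was shown in \cite{CEKM} that this problem is APX-hard and has a $2$-approximation. For $t$-intervals a $2t$-approximation was given in \cite{BHNSS}. Lower bounds that grow with $t$ follow from $t$-dimensional matching, where every $e_i$ is a single vertex, see \cite{HSS}, \cite{LST}, and \cite{X}. That special case has a $((t+1)/2+\epsilon)$-approximation \cite{Ber}, so it cannot give a lower bound above $(t+1)/2$.

An ordering of the vertices of a graph is \emph{$t$-simplicial} if the later neighbors of each vertex can be covered by $t$ cliques. Given such an ordering, the local ratio method finds an independent set with at least $1/t$ of the maximum weight. The same holds for the larger class of inductively $t$-independent graphs, see \cite{AADK} and \cite{YB}. Our main result is the following.

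\begin{theorem}\label{main}
Fix $t\geq2$ and $\epsilon>0$. For hypergraphs $H$ with $t$ sides it is NP-hard to approximate $\nu_w(H)$
\begin{enumerate}
\item[(a)] within $t-\epsilon$ for nested $H$, assuming the Unique Games Conjecture;
\item[(b)] within $(t+1)/2-\epsilon$ for nested $H$;
\item[(c)] within $t-\epsilon$ for subtree hypergraphs $H$.
\end{enumerate}
All three statements hold even if a $t$-simplicial ordering of the line graph of $H$ is given.
\end{theorem}

For $t=2$, part (a) matches the algorithm of \cite{CEKM}. Parts (a) and (b) apply to $t$-interval graphs. Part (c) matches the algorithms of \cite{AADK} and \cite{YB} for every $t$, and it needs no conjecture. By part (a), if the conjecture holds and $\mathrm{P}\neq\mathrm{NP}$, then no relaxation of the matching polytope that is solvable in polynomial time has integrality gap below $2$ on nested hypergraphs with two sides. For nested hypergraphs with $t\geq3$ the theorem leaves a gap to the ratio $2t$ of \cite{BHNSS}.

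In Section \ref{Skernel} we color every nested hypergraph with two sides with $2\Delta-1$ colors in polynomial time. The factor $2$ cannot be improved even for disjoint groups.

\begin{theorem}\label{groups}
\begin{enumerate}
\item[(a)] For each integer $D\geq3$ there is a group hypergraph with $\chi'_f=\Delta=D$ and $\chi'\geq 2D-2$.
\item[(b)] For each integer $q\geq2$, given a group hypergraph with $\Delta=q^2$ and any number of groups, it is NP-hard to distinguish $\chi'=q^2$ from $\chi'\geq 2q^2-2q+1$. Hence $\chi'$ is NP-hard to approximate within $2-\epsilon$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

Fractional colorings and matchings behave differently. For them the factor $2$ can be beaten if only one side has groups.

\begin{theorem}\label{frac}
If $H$ is nested, has two sides, and has single jobs, then $\chi'_f(H)\leq\frac{13}{7}\,\omega(H)$. For such $H$ and each fixed $\epsilon>0$, a matching of expected weight at least $\nu_w(H)/(\frac{13}{7}+\epsilon)$ can be found in randomized polynomial time.
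\end{theorem}

The matching problem in Theorem \ref{frac} is weighted job interval selection with nested intervals, for which the local ratio method gives the ratio $2$ \cite{BBFNS}; see \cite{AGTW} for a recent account of the general problem. We do not claim that $13/7$ is optimal, and we do not determine the best approximation ratio for $\chi'_f$.

In University timetabling the jobs are teachers, the machines are classes, and the colors are periods. An edge is a lecture, and a matching is a set of lectures that fit in one period. Nested groups arise when classes form sections and sections form years, and when teachers work in teams. Further sides can represent rooms or equipment. In open shop scheduling with multiprocessors, $\chi'$ is the shortest makespan with preemptions at integer points, and $\chi'_f$ is the shortest makespan with arbitrary preemptions \cite{DWKK}. By Theorem \ref{groups}(a), the restriction to integer points can almost double the makespan.

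\section{Edge colorings with $2\Delta-1$ colors}\label{Skernel}
Let $H$ be nested with two sides, and fix a list of its edges. We say that $f$ is \emph{above} $e$ on side $i$, and that $e$ is \emph{below} $f$, if $f_i\supsetneq e_i$, or if $f_i=e_i$ and $f$ precedes $e$ in the list. This is a strict partial order. Two different edges meet on side $i$ if and only if they are comparable in it. The edges above $e$ form a chain of size at most $\Delta-1$.

The next lemma combines the kernel theorem of \cite{SSW} for two partial orders with the coloring argument of \cite{G}. We include the proof for completeness.

\begin{lemma}\label{kernel}
A nested hypergraph with two sides can be edge colored with $2\Delta-1$ colors in polynomial time.
\end{lemma}

\begin{proof}
Let $F$ be the set of uncolored edges. We find a matching $M\subseteq F$ such that each edge of $F\setminus M$ is below an edge of $M$ on some side. Start with $F'=F$, and let $M$ always denote the set of maximal edges of $F'$ on side 1. While some $e\in M$ is below some $f\in M$ on side 2, delete $e$ from $F'$. The final $M$ is a matching, and each edge of $F'\setminus M$ is below an edge of $M$ on side 1. An edge leaves $M$ only when it is deleted. By transitivity, each deleted edge is therefore below an edge of the final $M$ on side 2.

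Give $M$ a new color and repeat. In each round an edge is colored, or an edge above it on some side is colored. The second case can occur at most $2\Delta-2$ times.
\end{proof}

\section{Preliminaries}
Write $[m]=\{1,\dots,m\}$. A \emph{game} consists of finite sets $U$ and $V$, alphabets $\Sigma$ and $[m]$ with $m\geq2$, and a list of \emph{constraints} $(u,v,\pi)$, where $u\in U$, $v\in V$, and $\pi:\Sigma\to[m]$. The constraints have positive rational probabilities that sum to 1, and every element of $U\cup V$ occurs in some constraint. A labeling $\phi$ maps $U$ to $\Sigma$ and $V$ to $[m]$. It satisfies $(u,v,\pi)$ if $\pi(\phi(u))=\phi(v)$. The \emph{value} of the game is the maximum over all labelings of the probability that a random constraint is satisfied. A game is \emph{$d$-to-1} if $|\pi^{-1}(b)|\leq d$ for all constraints and all $b\in[m]$.

Call a class of games \emph{hard} if for each $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish games in the class of value at least $1-\eta$ from those of value at most $\eta$. We use the following statements.
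\begin{enumerate}
\item[(G1)] The class of all games is hard. This follows from the PCP theorem \cite{ALMSS} and parallel repetition \cite{R}.
\item[(G2)] The class of 2-to-1 games is hard, by \cite{DKKMS} and \cite{KMS}.
\item[(G3)] The Unique Games Conjecture \cite{Kh} asserts that the class of 1-to-1 games is hard.
\end{enumerate}

A hypergraph is \emph{$T$-colorable} if its vertices can be colored with $T$ colors so that no edge is monochromatic. We need two results on such colorings.
\begin{enumerate}
\item[(C1)] Let $r\geq2$ and $n\geq rk+(T-1)(r-1)$. Consider the hypergraph whose vertices are the $k$-subsets of $[n]$, and whose edges are the families of $r$ pairwise disjoint $k$-subsets. It is not $T$-colorable \cite{AFL}.
\item[(C2)] Fix $q\geq2$ and $T\geq2$. Given a $q^2$-uniform hypergraph $F$, it is NP-hard to distinguish the following two cases \cite{GL}. In the first, the vertices of $F$ can be colored with $q$ colors so that each edge has at least $q-1$ vertices of each color. In the second, $F$ is not $T$-colorable.
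\end{enumerate}

The rest of the paper is organized as follows. Sections \ref{Sgroups} and \ref{Sfrac} prove Theorems \ref{groups} and \ref{frac}. Section \ref{Scomp} introduces a recursive construction in which a chosen edge blocks some smaller copies of the hypergraph, and earns a weight proportional to what it blocks. A copy blocked from $t$ sides at once is paid for $t$ times, though it is lost only once. Section \ref{Stests} uses a game to make it hard to decide whether such simultaneous blocking is possible. Section \ref{Sproof} combines the two and proves Theorem \ref{main}.

\section{Many disjoint groups}\label{Sgroups}
Let $F$ be an $r$-uniform hypergraph without isolated vertices, and let $g\geq1$. Define a group hypergraph $H(F,g)$ as follows. Each vertex $v$ of $F$ gives a group
\[
\mathcal{G}_v=\{(v,f): f\in E(F),\ v\in f\},
\]
and a job joined to the whole of $\mathcal{G}_v$ by $g$ parallel \emph{group edges}. Each edge $f$ of $F$ gives a job joined by one \emph{ordinary edge} to the machine $(v,f)$ for each $v\in f$. The maximum degree is $\max\{g+1,r\}$.

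\begin{lemma}\label{palette}
If $F$ is not $2^{g+r}$-colorable, then $\chi'(H(F,g))\geq g+r$.
\end{lemma}

\begin{proof}
Suppose that fewer than $g+r$ colors suffice. Label each $v$ with the set of colors of its $g$ group edges. There are at most $2^{g+r}$ labels, so all vertices of some edge $f$ have the same label. The $r$ ordinary edges of the job $f$ have different colors, and none of these belongs to that label. This gives $g+r$ colors, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{groups}]
(a) Let $g=r=D-1$, $k=(r-1)2^{g+r}$, and $n=Dk=rk+k$. Let $F$ be the hypergraph in (C1). It is not $2^{g+r}$-colorable. Hence $H=H(F,g)$ has $\Delta=D$ and $\chi'\geq2D-2$.

For $i\in[n]$, let $M_i$ contain all ordinary edges at $\mathcal{G}_v$ for each $v$ with $i\in v$, and one group edge of $\mathcal{G}_v$ for each $v$ with $i\notin v$. The sets in an edge of $F$ are pairwise disjoint, so $M_i$ is a matching. Each $v$ misses $n-k=gk$ indices, so we can choose the group edges so that each of them is used exactly $k$ times. Each ordinary edge is also used exactly $k$ times. Giving each $M_i$ the weight $1/k$ shows that $\chi'_f\leq n/k=D$.

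(b) Let $r=q^2$ and $g=(q-1)^2$. Take an instance $F$ of (C2) with $T=2^{g+r}$, delete its isolated vertices, and let $H=H(F,g)$. Then $\Delta=q^2$. In the second case of (C2), Lemma \ref{palette} gives $\chi'\geq2q^2-2q+1$.

In the first case, split $q^2$ colors into sets $P_1,\dots,P_q$ of size $q-1$ and a set $P_0$ of size $q$. If $v$ has color $i$ in $F$, then give its group edges the $(q-1)^2$ colors outside $P_0\cup P_i$. For each $f\in E(F)$ and $i\in[q]$, choose $q-1$ vertices of $f$ of color $i$, and give the corresponding ordinary edges the colors of $P_i$. Give the remaining $q$ ordinary edges of the job $f$ the colors of $P_0$. Each machine lies in only one ordinary edge, so this is an edge coloring. Thus $\chi'=q^2$.
\end{proof}

\section{Fractional edge colorings with $\frac{13}{7}\omega$ colors}\label{Sfrac}
In this section $H$ is nested, has two sides, and has single jobs. The words above and below refer to the machine side. Let $A(e)$ be the chain of edges above $e$, and let $E_j$ be the set of edges of job $j$. A \emph{top chain} is the empty set or a set of the form $A(e)\cup\{e\}$. Both $A(e)$ and $A(e)\cap A(f)$ are top chains. The only property of $\omega=\omega(H)$ that we use is that
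\begin{equation}\label{clique}
|W|+\bigl|\{f\in E_j: f\text{ is below every edge of }W\}\bigr|\leq\omega
\end{equation}
for each top chain $W$ and each job $j$. This holds because the two sets are disjoint and their union is a clique.

Let $c=7/13$ and $\theta=5/21$, and write $a_+=\max\{a,0\}$. Define
\[
\lambda(a)=c+\tfrac{16}{5}(c-a)_+,\qquad
\psi(s)=\begin{cases}1-cs & \text{if } 0\leq s\leq\frac67;\\[2pt]
c-\frac{5c}{16}\bigl(e^{\frac{16}{5}(s-\frac67)}-1\bigr) & \text{if } \frac67\leq s\leq1.\end{cases}
\]
The function $\lambda$ is non-increasing. The function $\psi$ is decreasing and concave, and $\psi'=-\lambda(\psi)$. Since $e^{16/35}<8/5$ and $\ln\frac{13}{7}=0.619039\ldots<\frac{13}{21}$, we have
\begin{equation}\label{num}
\psi(1)>\frac{13}{16}\,c>\frac{c}{1+\theta},\qquad
\int_0^1\min\Bigl\{1,\frac{c}{\psi(s)}\Bigr\}\,ds=\ln\frac{13}{7}+\frac17<1-\theta .
\end{equation}

Each job $j$ makes two draws from $E_j$. The first draw gives $e$ with probability $y_e$, and the second gives $e$ with probability $z_e$. With the remaining probability a draw gives nothing. All draws are independent. The probability that no edge of a set $W$ is drawn equals
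\[
Q(W)=\prod_{j}\bigl(1-y(W\cap E_j)\bigr)\bigl(1-z(W\cap E_j)\bigr).
\]
We define the probabilities from the top down. For $e\in E_j$ let
\begin{equation}\label{yz}
p_e=Q(A(e)\setminus E_j),\qquad
y_e=\frac{\min\{p_e,c\}}{\omega p_e},\qquad
z_e=\frac{(c-p_e)_+}{\theta\omega p_e}.
\end{equation}
Dividing by the probability of being available is a standard device in contention resolution, see \cite{FSZ}. The second draw makes up the deficit of the edges with $p_e<c$. We bound its correlation with the first draw through common ancestors, in the manner of \cite{GKR}.

\begin{lemma}\label{chain}
The numbers in (\ref{yz}) are well defined, $y_e,z_e\leq1/\omega$ for all $e$, and $Q(W)\geq\psi(|W|/\omega)$ for each top chain $W$.
\end{lemma}

\begin{proof}
We have $Q(\emptyset)=1=\psi(0)$. Suppose that the claims hold for the chain $A(e)$ and its edges, and let $s=|A(e)|/\omega\leq1-1/\omega$. Each job has at most $\omega$ edges, so all factors of $Q(A(e))$ lie in $[0,1]$. By (\ref{num}),
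\[
p_e\geq Q(A(e))\geq\psi(s)>c/(1+\theta),
\]
which gives $y_e,z_e\leq1/\omega$. Adding $e$ to $A(e)$ changes only the two factors of the job of $e$. Therefore
\[
Q(A(e))-Q(A(e)\cup\{e\})\leq(y_e+z_e)p_e=\frac{\lambda(p_e)}{\omega}\leq\frac{\lambda(\psi(s))}{\omega}\leq\psi(s)-\psi\Bigl(s+\frac1\omega\Bigr),
\]
where the last step uses concavity. This completes the induction.
\end{proof}

In particular $y(E_j)\leq1$ and $z(E_j)\leq1$, so the draws exist. Call $e\in E_j$ \emph{free} if no job other than $j$ draws an edge above $e$. This has probability $p_e$, and it is independent of the draws of $j$. Each job takes the edge of its first draw if that edge exists and is free. Otherwise it takes the edge of its second draw if that edge exists and is free. The edges taken form a matching $M$, because the lower of two comparable edges drawn by different jobs is not free.

\begin{lemma}\label{marginal}
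$\Pr[e\in M]\geq c/\omega$ for each edge $e$.
\end{lemma}

\begin{proof}
Let $e\in E_j$. By the definition of $M$,
\begin{equation}\label{prob}
\Pr[e\in M]=y_ep_e+z_e\Bigl(p_e-\sum_{f\in E_j}y_f\Pr[e\text{ and }f\text{ are free}]\Bigr).
\end{equation}
For non-negative $a,b,g$ we have $(1-g-a-b)(1-g)\leq(1-g-a)(1-g-b)$. Applying this to each factor of $Q$ gives $Q(W\cup W')\,Q(W\cap W')\leq Q(W)\,Q(W')$ for all $W$ and $W'$. For $f\in E_j$ let
\[
k_f=|A(e)\cap A(f)|,\qquad q_f=Q\bigl((A(e)\cap A(f))\setminus E_j\bigr).
\]
Then $e$ and $f$ are both free with probability at most $p_ep_f/q_f$. Moreover $q_f\geq p_f$, and $q_f\geq\psi(k_f/\omega)$ by Lemma \ref{chain}. Hence
\[
y_f\Pr[e\text{ and }f\text{ are free}]\leq\frac{p_e}{\omega}\cdot\frac{\min\{p_f,c\}}{q_f}\leq\frac{p_e}{\omega}\min\Bigl\{1,\frac{c}{\psi(k_f/\omega)}\Bigr\}.
\]
Apply (\ref{clique}) to the $k$ highest edges of $A(e)$. It shows that at most $\omega-k$ edges $f\in E_j$ have $k_f\geq k$. Thus the $i$-th largest of the numbers $k_f$ is at most $\omega-i$. The integrand in (\ref{num}) is non-decreasing, so the sum in (\ref{prob}) is at most
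\[
\frac{p_e}{\omega}\sum_{k=0}^{\omega-1}\min\Bigl\{1,\frac{c}{\psi(k/\omega)}\Bigr\}\leq(1-\theta)p_e .
\]
Therefore $\Pr[e\in M]\geq y_ep_e+\theta z_ep_e=c/\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frac}]
By Lemma \ref{marginal}, the distribution of $M$ multiplied by $\omega/c$ is a fractional edge coloring. Thus $\chi'_f\leq\frac{13}{7}\omega$.

Given weights $w$, maximize $\sum_ew_ex_e$ over all $x\geq0$ whose sum on each of the polynomially many cliques in (\ref{clique}) is at most 1. The optimum is at least $\nu_w$. For an integer $N$, replace each $e$ by $\lfloor Nx_e\rfloor$ consecutively listed copies. The new hypergraph satisfies (\ref{clique}) with $N$ in place of $\omega$. Lemma \ref{marginal} then gives a matching of expected weight at least
\[
\frac{c}{N}\sum_ew_e\lfloor Nx_e\rfloor\geq c\Bigl(1-\frac{|E|}{N}\Bigr)\nu_w ,
\]
since $w_e\leq\nu_w$ for all $e$. To keep the numbers short, round each $y_e$ and $z_e$ down to a multiple of $2^{-N}$ as soon as it is defined. All upper bounds in the proofs of Lemmas \ref{chain} and \ref{marginal} remain valid, and the final lower bound on $\Pr[e\in M]$ drops by at most $2^{1-N}$. It now suffices to take $N$ to be a large enough constant multiple of $|E|$.
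\end{proof}

The number $\omega$ cannot be replaced by $\Delta$ in Theorem \ref{frac}, as the following version of an example in \cite{Sp} shows. Take one group of $D$ machines, one job with $D-1$ group edges, and another job with one edge to each machine. Then $\Delta=D$, and all $2D-1$ edges pairwise intersect.

\section{The composition}\label{Scomp}
A \emph{test system} consists of disjoint finite sets $X_1,\dots,X_t$, each partitioned into \emph{classes}, and a finite list of \emph{tests}. A test $\tau$ has a probability $P(\tau)>0$, and these probabilities sum to 1. For each $i\in[t]$ the test specifies a class $K_i(\tau)$ of $X_i$ and a possibly empty set $L_i(\tau)\subseteq K_i(\tau)$. We write $x\in\tau$ if $x\in L_i(\tau)$ for some $i$. Let $\mu(x)=\Pr[x\in\tau]$. We require $\mu(x)>0$ for all $x$. The system is \emph{thin} if $|L_i(\tau)|\leq1$ for all $i$ and $\tau$.

A \emph{selection} is a set $S$ with at most one element from each class. Let $h_S(\tau)$ be the number of indices $i$ with $S\cap L_i(\tau)\neq\emptyset$, and let
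\[
\alpha(S)=\mathbb{E}\,h_S(\tau)=\sum_{x\in S}\mu(x),\qquad \beta(S)=\Pr[h_S(\tau)\geq1].
\]

Fix $n\geq1$. A \emph{word} is a sequence $\sigma$ of at most $n$ tests. Let $|\sigma|$ be its length, and let $P(\sigma)$ be the product of the probabilities of its tests. For each $i\in[t]$ we define a rooted tree $T_i$, and we regard the $t$ trees as disjoint. The vertices of $T_i$ are the words, and the pairs $(\sigma,K)$ where $|\sigma|<n$ and $K$ is a class of any of $X_1,\dots,X_t$. The root is the empty word. The parent of $(\sigma,K)$ is $\sigma$, and the parent of the word $\sigma\tau$ is $(\sigma,K_i(\tau))$. Let $T_i(\sigma)$ be the set consisting of $\sigma$ and its descendants in $T_i$.

The sides of the hypergraph $H_n$ are the vertex sets of $T_1,\dots,T_t$. It has one edge $e=[\sigma,x]$ for each word $\sigma$ with $|\sigma|<n$ and each element $x$. If $x$ belongs to the class $K$ of $X_j$, then
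\begin{equation}\label{edge}
e_j=\bigcup_{\tau:\,x\in\tau}T_j(\sigma\tau),\qquad e_i=\{(\sigma,K)\}\ \text{ for }i\neq j,\qquad w_e=P(\sigma)\mu(x).
\end{equation}
The hypergraph $H_n^+$ is defined in the same way, except that the vertex $(\sigma,K)$ of $T_j$ is added to $e_j$.

\begin{lemma}\label{meet}
In both $H_n$ and $H_n^+$, two different edges $[\sigma,x]$ and $[\sigma',x']$ with $|\sigma|\leq|\sigma'|$ intersect if and only if
\begin{enumerate}
\item[(i)] $\sigma=\sigma'$, and $x$ and $x'$ belong to the same class; or
\item[(ii)] $\sigma'$ begins with $\sigma\tau$ for a test $\tau$ with $x\in\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in X_j$. On each side $i$ the edge $[\sigma,x]$ lies in $T_i(\sigma)$, and the edge $[\sigma',x']$ lies in $T_i(\sigma')$. Thus they are disjoint unless $\sigma'$ begins with $\sigma$.

Suppose that $\sigma'$ begins with $\sigma\tau$. Then on each side $i$ the edge $[\sigma',x']$ is a non-empty subset of $T_i(\sigma\tau)$. If $x\in\tau$, then $[\sigma,x]$ contains all of $T_j(\sigma\tau)$. If $x\notin\tau$, then $[\sigma,x]$ misses $T_i(\sigma\tau)$ for every $i$.

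Finally suppose that $\sigma=\sigma'$. If $x$ and $x'$ belong to the same class $K$, then the edges share $(\sigma,K)$ on each side $i\neq j$, and such a side exists since $t\geq2$. If the classes are different, then the edges share no vertex of the form $(\sigma,K)$. They do not share a set $T_i(\sigma\tau)$ either, since $L_i(\tau)$ lies in one class.
\end{proof}

\begin{lemma}\label{shape}
$H_n^+$ is a subtree hypergraph. If the test system is thin, then $H_n$ is nested. Listing the edges in order of non-increasing word length gives a $t$-simplicial ordering of their common line graph.
\end{lemma}

\begin{proof}
Let $x$ belong to the class $K$ of $X_j$. If $x\in\tau$, then $K_j(\tau)=K$, so the parent of $\sigma\tau$ in $T_j$ is $(\sigma,K)$. Thus the set $e_j$ of $H_n^+$ is connected. The other sets $e_i$ are single vertices.

For the second claim we may ignore single vertices. Consider the sets on side $j$ of two different edges $[\sigma,x]$ and $[\sigma',x']$ of $H_n$, where $x,x'\in X_j$. If $\sigma=\sigma'$, then the sets are disjoint, because no test of a thin system contains both $x$ and $x'$. If $\sigma\neq\sigma'$, then the proof of Lemma \ref{meet} shows that the sets are disjoint or one contains the other.

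For the third claim consider a later neighbor of $[\sigma,x]$. If it has the same word, then it contains the vertex $(\sigma,K)$ of some $T_i$. If it has a shorter word, then it contains all of some $T_i(\sigma)$, and hence again the vertex $(\sigma,K)$ of $T_i$. The edges through these $t$ vertices form $t$ cliques.
\end{proof}

By Lemma \ref{meet} the hypergraphs $H_n$ and $H_n^+$ have the same matchings. Let $\nu_n$ be their maximum weight, and let $\nu_0=0$.

\begin{lemma}\label{recursion}
For $n\geq1$ we have
\[
\nu_n=\max_S\ \bigl\{\alpha(S)+(1-\beta(S))\,\nu_{n-1}\bigr\},
\]
where the maximum is over all selections $S$.
\end{lemma}

\begin{proof}
We use Lemma \ref{meet}. The edges of a matching that have the empty word correspond to a selection $S$, and their weight is $\alpha(S)$. For each test $\tau$, the edges whose words begin with $\tau$ have the same line graph as $H_{n-1}$, with weights multiplied by $P(\tau)$. Edges from the copies of different tests are disjoint. If $h_S(\tau)\geq1$, then every edge in the copy of $\tau$ meets an edge of $S$. If $h_S(\tau)=0$, then none does, and the copy can contribute exactly $P(\tau)\nu_{n-1}$.
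\end{proof}

The simplest test system already shows that the assumption of single jobs is needed in Theorem \ref{frac}.

\begin{corollary}
The supremum of $\chi'_f/\omega$ over nested hypergraphs with two sides equals $2$.
\end{corollary}

\begin{proof}
The upper bound follows from Lemma \ref{kernel}. For the lower bound, let each of $X_1$ and $X_2$ be a single class of size $m$, and let the tests be all $m^2$ pairs with equal probabilities. The system is thin, and $w(E)=2n$ in $H_n$. A selection of two elements has $\alpha=2/m$ and $\beta=(2m-1)/m^2$, and a smaller selection has $\alpha=\beta$. Lemma \ref{recursion} and induction give $\nu_n\leq2m/(2m-1)$. By (\ref{dual}), $\chi'_f(H_n)\geq(2-1/m)n$.

By Lemma \ref{meet}, the words in a clique are prefixes of the longest one. That word contributes at most $m$ edges. A shorter word contributes at most one, since its edges must lie in one class and in one test. Thus $\omega(H_n)\leq n-1+m$. Take $n=m^2$ and let $m$ grow.
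\end{proof}

\section{The tests}\label{Stests}
Consider a game and an integer $d\geq1$. For each constraint $(u,v,\pi)$ and each $b\in[m]$, fix a partition of $\pi^{-1}(b)$ into $d$ possibly empty parts. We define a test system. Let $X_1=V\times[m]$, and let $X_2,\dots,X_t$ be disjoint copies of $U\times\Sigma$. In each $X_i$ a class consists of the pairs with the same first coordinate. A random test is generated as follows.
\begin{enumerate}
\item Choose $v\in V$ with the total probability of the constraints at $v$.
\item Choose constraints $(u_i,v,\pi_i)$ for $i=2,\dots,t$ independently, each conditioned on containing $v$.
\item Choose $b\in[m]$ uniformly, and let $L_1=\{(v,b)\}$.
\item For $i=2,\dots,t$, choose one of the $d$ parts $B_i$ of $\pi_i^{-1}(b)$ uniformly, and let $L_i=\{u_i\}\times B_i\subseteq X_i$.
\end{enumerate}
The classes $K_1,\dots,K_t$ of the test are those of $v,u_2,\dots,u_t$. Comparing several constraints at a common vertex is a standard step in reductions from games; see \cite{F} for a closely related system with several provers. Let
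\[
\rho=1+\frac{t-1}{d}.
\]
For a selection $S$, let $Z_i$ be the event that $S\cap L_i\neq\emptyset$.

\begin{lemma}\label{yes}
If the game has value at least $1-\eta$, then some selection $S$ has $\alpha(S)=\rho/m$ and $\beta(S)\leq(1+t\eta)/m$.
\end{lemma}

\begin{proof}
Let $\phi$ be an optimal labeling. Select $(v,\phi(v))$ in $X_1$ for all $v$, and select $(u,\phi(u))$ in each of $X_2,\dots,X_t$ for all $u$. Then $\Pr[Z_1]=1/m$, and $\Pr[Z_i]=1/(dm)$ for $i\geq2$. This gives $\alpha(S)$. If $Z_i$ occurs and $Z_1$ does not, then the constraint $(u_i,v,\pi_i)$ is violated and $b=\pi_i(\phi(u_i))$. This has probability at most $\eta/m$. Hence $\beta(S)\leq1/m+(t-1)\eta/m$.
\end{proof}

\begin{lemma}\label{no}
If the game has value at most $\eta$, then every selection $S$ has $\alpha(S)\leq\beta(S)+t^2\eta/m$.
\end{lemma}

\begin{proof}
Every integer $h\geq1$ satisfies $h\leq1+\binom h2$. Therefore
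\[
\alpha(S)\leq\beta(S)+\sum_{i<j}\Pr[Z_i\cap Z_j].
\]
It suffices to show that each term of the sum is at most $\eta/m$. These terms do not decrease when $S$ is enlarged, so we may assume that $S$ meets every class. Then $S$ defines maps $\phi_1:V\to[m]$ and $\phi_i:U\to\Sigma$ for $i\geq2$. Let $b_1=\phi_1(v)$, and let $b_i=\pi_i(\phi_i(u_i))$ for $i\geq2$. The event $Z_i$ implies $b=b_i$, and $b$ is independent of $(b_1,\dots,b_t)$. Thus
\[
\Pr[Z_i\cap Z_j]\leq\frac1m\Pr[b_i=b_j].
\]
Let $i<j$. Given $v$, the variable $b_i$ is independent of the constraint $(u_j,v,\pi_j)$. Label $U$ by $\phi_j$, and label each $v\in V$ by a sample from the distribution of $b_i$ given $v$. In expectation this labeling satisfies a random constraint with probability $\Pr[b_i=b_j]$. Hence $\Pr[b_i=b_j]\leq\eta$.
\end{proof}

\section{The proof of the main theorem}\label{Sproof}

\begin{proof}[Proof of Theorem \ref{main}]
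We make the following choices.
\begin{enumerate}
\item[(a)] Use 1-to-1 games and $d=1$. The test system is thin, and $\rho=t$. Output $H_n$.
\item[(b)] Use 2-to-1 games and $d=2$, with parts of size at most 1. The test system is thin, and $\rho=(t+1)/2$. Output $H_n$.
\item[(c)] Use arbitrary games and $d=1$. Then $\rho=t$. Output $H_n^+$.
\end{enumerate}
The three classes of games are hard by (G3), (G2), and (G1) respectively. By Lemma \ref{shape}, the output has the required form and comes with a $t$-simplicial ordering.

Choose first an integer $\ell\geq1$, and then a rational $\eta$ with $0<\eta<1/t$, so that
\begin{equation}\label{gap}
\frac{\rho\,(1-e^{-\ell})}{(1+t\eta)(1+\ell t^2\eta)}>\rho-\epsilon .
\end{equation}
Take the alphabets $\Sigma$ and $[m]$ for which the class is hard with this $\eta$, and let $n=\ell m$. The numbers $t$, $|\Sigma|$, $m$, and $n$ are constants. Hence there are polynomially many tests and words, and the hypergraph and its rational weights can be constructed in polynomial time.

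Suppose that the game has value at least $1-\eta$. Let $\gamma=(1+t\eta)/m$, so that $1/m\leq\gamma\leq1$. Lemmas \ref{recursion} and \ref{yes} give $\nu_k\geq\rho/m+(1-\gamma)\nu_{k-1}$ for all $k\geq1$. Therefore
\[
\nu_n\geq\frac{\rho}{m\gamma}\bigl(1-(1-\gamma)^n\bigr)\geq\frac{\rho\,(1-e^{-\ell})}{1+t\eta}.
\]

Suppose that the game has value at most $\eta$, and let $\xi=t^2\eta/m$. We claim that $\nu_k\leq1+k\xi$ for all $k\geq0$. This holds for $k=0$. If it holds for $k-1$, then Lemmas \ref{recursion} and \ref{no} give
\[
\nu_k\leq\max_S\bigl\{\beta(S)+\xi+(1-\beta(S))(1+(k-1)\xi)\bigr\}\leq1+k\xi .
\]
Thus $\nu_n\leq1+\ell t^2\eta$.

By (\ref{gap}), the two bounds on $\nu_n$ differ by a factor greater than $\rho-\epsilon$. An approximation within $\rho-\epsilon$ would therefore distinguish the two kinds of games. This proves the theorem.
\end{proof}

\end{document}
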